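\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Mixing Guarantees for Staged Strong Doeblin Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A staged strong Doeblin chain switches among several MCMC kernels and occasionally restarts, so that its mixing can be certified from the switching schedule alone. We determine, for every schedule, the best Doeblin parameter and spectral gap that can be certified in this way. When the time between restarts has nondecreasing hazard, mean $\mu$ and variance $\sigma^2$, we prove that the gap is at least $\sigma^2/(\mu^2(\mu-1))$, and this bound is attained by geometric restarts. The proof gives a new explicit rate in the renewal theorem. We also find the worst-case mixing time of these schedules up to universal constants, and we replace the constant $78$ in Steinhardt and Liang's bound for cycles by its optimal value, $1+1/\sqrt2$.
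\end{abstract}

\section{Introduction}

Restarts are a simple way to make a sampler mix. If every step has probability $\epsilon$ of discarding the current state, then the spectral gap is at least $\epsilon$, however poorly the underlying kernel behaves. \citet{sl} used this fact to build model families for structured prediction. They also introduced \emph{staged} chains, in which a second Markov chain chooses the kernel to apply at each step, and their main theorem bounds the Doeblin parameter and spectral gap of any such chain. That theorem has two limitations: (i) it can underestimate the gap by an arbitrarily large factor; and (ii) it is hard to evaluate. Its one explicit consequence requires a cycle of stages dominated by a single slow stage, and has a constant of $78$, which its authors expected to be far from optimal.

In this paper we remove both limitations. Our first result gives the exact worst case, over all kernels, of both quantities in their theorem. It covers every schedule, including those in which no stage restarts with certainty.

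Our second result, which takes most of the work, makes the guarantee explicit. Let the time $T$ between restarts have mean $\mu$ and variance $\sigma^2$. Suppose that $T$ has nondecreasing hazard, meaning that a restart never becomes less likely as a run gets older. This holds for any sequence of stages whose lengths are independent and fixed, geometric, or uniform on an interval. We show that
\begin{equation}\label{eq:headline}
\text{spectral gap}\;\ge\;\frac{\sigma^2}{\mu^2(\mu-1)}.
\end{equation}
For restarts at a constant rate $\epsilon$, the right side is exactly $\epsilon$. Thus \eqref{eq:headline} extends the classical bound with no loss in the constant. The same rate holds for the renewal sequence of $T$. The usual quantitative renewal bounds rely on $\PP[T=1]>0$, which fails whenever a run must pass through two stages, and \eqref{eq:headline} needs no such condition.

In summary, after reviewing the construction (Section~\ref{sec:setup}), we obtain the optimal form of Steinhardt and Liang's theorem (Section~\ref{sec:theory}). We prove \eqref{eq:headline} and matching upper and lower bounds on the mixing time (Section~\ref{sec:hazard}). We then handle cycles with arbitrary rates, and find the best constant for cycles with a slow stage (Section~\ref{sec:cycles}).

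\section{Staged Markov Chains}\label{sec:setup}

State spaces are finite, and transition matrices act on distributions written as columns. The \emph{Doeblin parameter} of a transition matrix $P$ is
\[
\Gamma(P)=\sum_{x'}\min_x P(x'\mid x).
\]
It is the largest $\gamma$ for which $P=\gamma u\one^\top+(1-\gamma)B$ with $u$ a distribution and $B$ a transition matrix. Let $\lambda_2(P)$ be the largest modulus of an eigenvalue after one copy of $1$ is removed (or $0$ if none remains). The \emph{spectral gap} is $1-\lambda_2(P)$. We write $\rho(\cdot)$ for the spectral radius and $e_z$ for a standard basis vector.

A staged chain is specified by a \emph{schedule} $C$, which is a Markov chain on a set $\sZ$ of stages, and by a kernel $A_z$ on a space $\sY$ for each stage $z$. Its transition matrix is
\[
M(z',y'\mid z,y)=C(z'\mid z)\,A_{z'}(y'\mid y).
\]
Fix $C$ and numbers $\epsilon_z\in[0,1]$. Let $\sM$ be the set of all such $M$, over all finite $\sY$, with $\Gamma(A_z)\ge\epsilon_z$ for every $z$. Staged strong Doeblin chains form the \emph{single-restart case}, in which $\epsilon_{z^*}=1$ for one stage $z^*$ and $\epsilon_z=0$ for the others.

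In that case, let $\tau_a=\min\{s\ge a:z_s=z^*\}$. The theorem of \citet[Section 3.1]{sl} states that
\begin{equation}\label{eq:old}
\Gamma(M^b)\ge\gamma_{a,b}
\quad\text{and}\quad
1-\lambda_2(M)\ge\frac{\gamma_{a,b}}{b},
\qquad\text{where}\quad
\gamma_{a,b}=\sum_{s=a}^b\min_z\PP[\tau_a=s\mid z_0=z].
\end{equation}

\paragraph{Simple example.}
Arrange $k$ stages in a cycle, and advance with probability $\delta$ at each step. The time to complete a circuit has mean $\mu=k/\delta$ and variance $\sigma^2=k(1-\delta)/\delta^2$. Every circuit includes a restart, so one might hope for a gap of order $1/\mu$. However, the eigenvalues of $C$ are $1-\delta+\delta e^{2\pi ij/k}$, so for large $k$ its gap is only about $2\pi^2\delta(1-\delta)/k^2=2\pi^2\sigma^2/\mu^3$. Informally, a restart erases $y$, but the chain must also forget its position in the cycle. The duration of $n$ circuits fluctuates by $\sigma\sqrt n$, and this reaches one full circuit after about $\mu^3/\sigma^2$ steps.

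\section{Theoretical Properties}\label{sec:theory}

We begin with arbitrary schedules and then specialize. The main ideas are indicated in this section, and complete proofs are in the appendices.

Let $Q(z'\mid z)=(1-\epsilon_{z'})C(z'\mid z)$, which describes the schedule killed at its first restart. Define
\[
\Gamma_b=\sum_{s=1}^b\sum_{z'\in\sZ}\Big(\min_z C^s(z'\mid z)\Big)\,\epsilon_{z'}\,\one^\top Q^{b-s}e_{z'}.
\]

\begin{theorem}\label{thm:exact}
For every schedule $C$, all $\epsilon_z\in[0,1]$, and every $b\ge1$,
\[
\min_{M\in\sM}\Gamma(M^b)=\Gamma_b
\qquad\text{and}\qquad
\max_{M\in\sM}\lambda_2(M)=\max\{\lambda_2(C),\rho(Q)\}.
\]
\end{theorem}

The first identity comes from conditioning on the \emph{last} restart before time $b$. Nothing is lost by doing so, because the kernels can record when and where that restart occurred. The second comes from separating the spectrum of $M$ into that of $C$ and a part controlled by $Q$.

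In the single-restart case, let $T$ be the return time to $z^*$. Then
\[
\Gamma_b=\sum_{s=1}^b\PP[T>b-s]\,\min_zC^s(z^*\mid z).
\]
Since both values in Theorem~\ref{thm:exact} are attained, they are at least as good as \eqref{eq:old} for every $a$ and $b$.

\subsection{Schedules with nondecreasing hazard}\label{sec:hazard}

To apply Theorem~\ref{thm:exact}, we must control the complex eigenvalues of a nonreversible schedule. We do this through the law of $T$.

Let $T$ be any positive integer random variable. Put $r_n=\PP[T\ge n]$ and $h_n=\PP[T=n]/r_n$, with $h_0=0$. Indices $n,j\ge1$ are restricted to those where $r$ is positive. We say that $T$ has \emph{nondecreasing hazard} if $h_1\le h_2\le\cdots$. Assume this from now on, and let $T$ have mean $\mu>1$ and variance $\sigma^2$.

Let $X$ have the equilibrium law $\PP[X=n]=r_n/\mu$, and let $X_j$ be $X$ conditioned on $X\ge j$. Set
\[
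m_j=\E[T-j+1\mid T\ge j],\qquad p_j=(h_j-h_{j-1})\,r_jm_j\ge0 .
\]
Since $\PP[X_j=n]=r_n/(r_jm_j)$ for $n\ge j$, a telescoping sum gives
\begin{equation}\label{eq:mixture}
\PP[T=n]=\sum_jp_j\,\PP[X_j=n].
\end{equation}
So $T$ is a mixture of the tails of its own equilibrium law. We attach a weight $\xi_j\in[0,1]$ to each tail, and average these weights to define a rate $g$:
\[
\xi_1=1,\qquad
\xi_j=\frac{m_j(m_j-1)}{(m_j+j-1)(m_j+j-2)}\quad(j\ge2),\qquad
g=\frac1\mu\sum_jp_j\xi_j .
\]
The weights are chosen to satisfy two opposing inequalities. First, they are large enough to account for the variance of $T$.

\begin{lemma}\label{lem:variance}
We have $\displaystyle\max\Big\{h_1,\ \frac{\sigma^2}{\mu^2(\mu-1)}\Big\}\le g\le\frac1\mu$.
\end{lemma}

Second, they are small enough to limit how much closer to periodic $X_j$ can be than $X$.

\begin{lemma}\label{lem:cosine}
For every $j$ and every real $\theta$, we have $\E[1-\cos\theta X_j]\ge\xi_j\,\E[1-\cos\theta X]$.
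\end{lemma}

Averaging Lemma~\ref{lem:cosine} over \eqref{eq:mixture} leads to a quantitative renewal theorem. Let $F(\zeta)=\E[\zeta^T]$. Let $v_n$ be the probability that some partial sum of independent copies of $T$ equals $n$, with $v_0=1$.

\begin{proposition}\label{prop:renewal}
The series $F$ converges on the disc $|\zeta|<1/(1-g)$, and $F(\zeta)\ne1$ there unless $\zeta=1$. Moreover, for all $n\ge0$,
\[
\Big|v_n-\frac1\mu\Big|\le4(1-g)^{n+1}\le4\Big(1-\frac{\sigma^2}{\mu^2(\mu-1)}\Big)^{n+1}.
\]
\end{proposition}

Lemma~\ref{lem:cosine} only concerns the unit circle. We can move to a larger circle at no cost because $h_n-g$ changes sign at most once. Combining the result with Theorem~\ref{thm:exact} gives \eqref{eq:headline}.

\begin{theorem}\label{thm:gap}
In the single-restart case, suppose that $C$ is irreducible and that the return time $T$ to $z^*$ has nondecreasing hazard, with $\mu>1$. Then every $M\in\sM$ satisfies
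\[
1-\lambda_2(M)\ge g\ge\frac{\sigma^2}{\mu^2(\mu-1)}.
\]
For every $\mu>1$ there are a schedule and kernels for which both inequalities are equalities.
\end{theorem}

The gain over \eqref{eq:old} can be unbounded. For instance, let $\sZ=\{0,\dots,n\}$ and $z^*=0$. From stage $0$, toss a fair coin until it shows heads or has been tossed $n+1$ times. If this takes $T$ tosses, jump to stage $T-1$, and then count down to $0$. Starting from stage $n$, no restart occurs before time $n$, so $\gamma_{a,b}/b\le1/n$ for all $a$ and $b$. Theorem~\ref{thm:gap} gives a gap of at least $g\ge h_1=1/2$.

For a nonreversible chain, the gap does not determine the mixing time, so we treat the latter separately. Let $t_*$ be the least $t$ such that, for every $M\in\sM$, any two columns of $M^t$ are within total variation distance $1/2$. Let $b_*$ be the least $b$ with $\Gamma_b\ge1/2$, and let $H=\max_z\E[\tau_1\mid z_0=z]$.

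\begin{theorem}\label{thm:time}
In the setting of Theorem~\ref{thm:gap}, suppose that $\mu\ge2$ and $\sigma>0$. Then, for a universal constant $K$,
\[
\max\Big\{\frac H2,\ \frac{\mu^3}{9\pi^2\sigma^2}\Big\}\le t_*\le b_*\le K\Big(H+\frac{\mu^3}{\sigma^2}\Big).
\]
\end{theorem}

The upper bound again uses \eqref{eq:mixture}. Once the mixture components are fixed, the total length of several runs is log-concave, and therefore changes little in law under a small shift. The lower bound examines the frequency $2\pi/\mu$.

\subsection{Cyclic schedules}\label{sec:cycles}

Now let $\sZ=\{0,\dots,k-1\}$ with $k\ge2$. From stage $i$, advance to $i+1 \bmod k$ with probability $\delta_i\in(0,1]$, and otherwise stay. Any one stage may serve as $z^*$. The circuit time has nondecreasing hazard, so we obtain a guarantee with no restriction on the rates.

\begin{corollary}\label{cor:any}
Let $\mu=\sum_i1/\delta_i$ and $\sigma^2=\sum_i(1-\delta_i)/\delta_i^2$. Every $M\in\sM$ has spectral gap at least $\sigma^2/(\mu^2(\mu-1))$.
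\end{corollary}

\citet{sl} obtained a gap of $\delta_{k-1}/78$ under the assumption
\begin{equation}\label{eq:slow}
\delta_i\ge\max(2,k-1)\,\delta_{k-1}\qquad\text{for all }i<k-1.
\end{equation}
Theorem~\ref{thm:exact} reduces the best constant to a question about the roots of one polynomial, which we can answer exactly.

\begin{corollary}\label{cor:sharp}
Under \eqref{eq:slow}, every $M\in\sM$ has spectral gap at least
\[
(2-\sqrt2)\,\delta_{k-1}=\frac{\delta_{k-1}}{1+1/\sqrt2}.
\]
Equality holds for $k=3$ and $(\delta_0,\delta_1,\delta_2)=(1,1,\frac12)$. If $k\ge7$, the gap is at least $\delta_{k-1}$, and some $M\in\sM$ attains this value whenever $z^*\ne k-1$.
\end{corollary}

\section{Discussion}

We have identified exactly what a schedule guarantees about the Doeblin parameter and the spectral gap of a staged chain. Under nondecreasing hazard, the variability of the run length matters along with its mean. For a fixed mean $\mu\ge2$ and $H=O(\mu)$, mixing in time $O(\mu)$ is guaranteed precisely when $\sigma$ is of order $\mu$.

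Some assumption on the shape of the law is necessary. If $T$ is uniform on $\{2,4\}$, then $\sigma>0$, but the chain is periodic. It would be interesting to find weaker assumptions under which \eqref{eq:headline} survives. We have also not tried to optimize the constants in Theorem~\ref{thm:time}, and we have not considered schedules that depend on the state $y$.

\paragraph{Related work.}
Staged strong Doeblin chains, and the bounds that we improve, are due to \citet{sl}. The tools behind Theorem~\ref{thm:exact} are standard: splitting \citep{an,nummelin} and last-exit decompositions \citep{mt}. Matrices analogous to $Q$ govern contraction in processes with Markov switching \citep{bgm}.

Geometric convergence of renewal sequences goes back to \citet{kendall}. The explicit versions of \citet{baxendale} and \citet{bednorz} apply to general laws with geometric tails, given a lower bound on $\PP[T=1]$. In continuous time, \citet{bcf} use a uniform component of the law. Closest to Proposition~\ref{prop:renewal} is the work of \citet{bl}, who derive convergence rates from hazard rates, including for increasing hazards. Bounding every hazard below by $h_1$, as in the Enestr\"om--Kakeya theorem, gives the rate $(1-h_1)^n$. Our $g$ is always at least $h_1$, and it remains positive when $h_1=0$ unless $T$ is constant. The scale $\sigma^2/\mu^3$ is familiar from approximate analyses of noisy oscillators \citep{gaspard}. To our knowledge, it has not previously been established as a bound for all laws with nondecreasing hazard.

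For cycles, \citet{vg} determine which complex numbers occur as eigenvalues when the rates vary freely, and \citet{koi} localize eigenvalues using winding numbers. Both separate an eigenvalue equation into conditions on arguments and on moduli. We use the same device for Corollary~\ref{cor:sharp}, where the rates are constrained by \eqref{eq:slow}.

\appendix

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $A_z=\epsilon_zu_z\one^\top+(1-\epsilon_z)B_z$. Simulate $A_z$ by tossing a coin, and call a step a \emph{restart} if it draws from $u_z$.

\emph{Doeblin parameter.} Consider the event that the last restart among times $1,\dots,b$ occurs at time $s$, in stage $z'$. Its probability is $C^s(z'\mid z_0)\,\epsilon_{z'}\,\one^\top Q^{b-s}e_{z'}$. Given this event, $(z_b,y_b)$ has a law $\nu_{s,z'}$ that does not depend on $(z_0,y_0)$. These events are disjoint, so every column of $M^b$ dominates the measure
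\[
\sum_{s,z'}\Big(\min_zC^s(z'\mid z)\Big)\epsilon_{z'}\,\big(\one^\top Q^{b-s}e_{z'}\big)\,\nu_{s,z'},
\]
whose mass is $\Gamma_b$. Hence $\Gamma(M^b)\ge\Gamma_b$.

For equality, we construct a \emph{recording chain with horizon $b$}. Let $\sY=(\sZ\times\{0,\dots,b-1\})\cup\{\partial_1,\partial_2\}$, and let $u_z$ be the point mass at $(z,0)$. Each $B_z$ fixes $\partial_1$ and $\partial_2$, sends $(z',i)$ to $(z',i+1)$ for $i<b-1$, and sends $(z',b-1)$ to $\partial_1$. If $y_0\in\{\partial_1,\partial_2\}$, then $y_b=(z',b-s)$ exactly on the event above. Also, neither of $\partial_1,\partial_2$ can be reached from the other in $b$ steps. Since a sum of minima is at most the minimum of the sums,
\[
\Gamma(M^b)\le\sum_y\ \min_{z_0\in\sZ,\ y_0\in\{\partial_1,\partial_2\}}\PP[y_b=y\mid z_0,y_0]=\Gamma_b .
\]

\emph{Spectrum.} Let $V$ be the space of $f\in\mathbb C^{\sZ\times\sY}$ with $\sum_yf(z,y)=0$ for every $z$. Summing over $y$ intertwines $M$ with $C$. Therefore $V$ is invariant, and the eigenvalues of $M$, with multiplicity, are those of $C$ together with those of $M|_V$. For $f\in V$,
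\[
(Mf)(z',\cdot)=B_{z'}\sum_zQ(z'\mid z)f(z,\cdot).
\]
Let $[f]$ be the vector with entries $\|f(z,\cdot)\|_1$. Then $[Mf]\le Q[f]$ entrywise, so $[M^nf]\le Q^n[f]$ and $\rho(M|_V)\le\rho(Q)$. If $|\sY|=2$ and every $B_z$ is the identity, then $M|_V$ is similar to $Q$, and equality holds.
\end{proof}

The remaining proofs use four elementary facts about nondecreasing hazards:
\begin{equation}\label{eq:facts}
\mu=m_1\ge m_2\ge\cdots,\qquad h_jm_j\le1,\qquad m_j+j-1\ge\mu,\qquad \sup_nh_n\ge1/\mu .
\end{equation}
The first two follow from $m_j=\sum_{s\ge0}\prod_{i=0}^{s-1}(1-h_{j+i})$, where we set $h_n=1$ beyond the support. The third says that $\E[T\mid T\ge j]\ge\E[T]$. The fourth follows from $\sum_nr_nh_n=1$ and $\sum_nr_n=\mu$.

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $J=\sum_jp_j\xi_j=\mu g$. Since $p_1=h_1\mu$, $\xi_1=1$ and $0\le\xi_j\le1$, we have $h_1\mu\le J\le1$. It remains to show that $\kappa\le J$, where $\kappa=\sigma^2/(\mu(\mu-1))$.

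First suppose that $T$ is bounded, and use induction on its largest value. For the base case $T\equiv1$ we have $J=1$, and we define $\kappa=1$. Otherwise let $T'$ be $T-1$ conditioned on $T\ge2$. It has nondecreasing hazard, and we mark its quantities by primes. Put
\[
h=h_1,\qquad m=m_2=\E[T'],\qquad \eta=hm .
\]
Then $\eta\le h_2m=p_1'\le J'\le1$. We also have
\[
\mu=1+(1-h)m=m+1-\eta,\qquad \sigma^2=(1-h)\big(\kappa'm(m-1)+hm^2\big).
\]
By the induction hypothesis,
\begin{equation}\label{eq:kappa}
\kappa=\frac{\kappa'(m-1)+\eta}{\mu}\le\frac{J'(m-1)+\eta}{\mu}.
\end{equation}
The mixture weights satisfy $p_1=h\mu$, $p_2=(1-h)(p_1'-\eta)$, and $p_{j+1}=(1-h)p_j'$ for $j\ge2$. Since $m_j'+j-1\ge m$ by \eqref{eq:facts}, for every $j\ge1$ we have
\[
\xi_{j+1}=\xi_j'\,\frac{m_j'+j-2}{m_j'+j}\ge\xi_j'\,\frac{m-1}{m+1}.
\]
Consequently,
\begin{equation}\label{eq:J}
J\ge h\mu+(1-h)(J'-\eta)\,\frac{m-1}{m+1}.
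\end{equation}
The right sides of \eqref{eq:kappa} and \eqref{eq:J} are affine in $J'\in[\eta,1]$, so it suffices to compare them at the endpoints. At $J'=\eta$ they are $hm^2/\mu$ and $h\mu$, and the first is at most the second because $m\le\mu$. At $J'=1$, using $h\mu=1-(1-h)(1-\eta)$, they are
\[
1-\frac{2(1-\eta)}{\mu}\qquad\text{and}\qquad1-\frac{2(1-h)(1-\eta)}{m+1}.
\]
The first is at most the second because $\mu\le m+1$. This completes the induction.

If $T$ is unbounded, apply the result to $\min(T,n)$, which has nondecreasing hazard, and let $n\to\infty$. The moments converge, since $T$ has geometric tails. In the sum defining $J$ for $\min(T,n)$, the term $j=n$ is zero. Each term with $j<n$ is at most $p_j$ and converges to $p_j\xi_j$. Dominated convergence finishes the proof.
\end{proof}

Lemma~\ref{lem:cosine} is proved in Appendix~\ref{app:cosine}.

\begin{proof}[Proof of Proposition~\ref{prop:renewal}]
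The claims are trivial if $g=0$, so assume $g>0$. By \eqref{eq:mixture} and Lemma~\ref{lem:cosine}, $\E[1-\cos\theta T]\ge\mu g\,\E[1-\cos\theta X]$. Equivalently,
\begin{equation}\label{eq:positive}
\sum_nr_n(h_n-g)(1-\cos n\theta)\ge0 .
\end{equation}
Fix $g'\in(0,g)$ and set $\alpha=1/(1-g')$. Since $g'<1/\mu$, by \eqref{eq:facts} there is a first index $n_0$ with $h_{n_0}>g'$. In particular, $\sum_nr_n\alpha^n<\infty$.

Let $R(\zeta)=\sum_{n\ge1}r_n\zeta^{n-1}$, so that $1-F(\zeta)=(1-\zeta)R(\zeta)$. On the closed unit disc, define
\[
W(\zeta)=(1-\zeta)R(\alpha\zeta)=\sum_n\alpha^nr_n(h_n-g')(1-\zeta^n).
\]
The second expression follows from $\alpha^{n-1}r_n-\alpha^nr_{n+1}=\alpha^nr_n(h_n-g')$. Because the hazard is nondecreasing, $(\alpha^n-\alpha^{n_0})(h_n-g')\ge0$ for all $n$. Hence, by \eqref{eq:positive},
\[
\operatorname{Re}W(e^{i\theta})\ge\alpha^{n_0}\sum_nr_n(h_n-g')(1-\cos n\theta)\ge0 .
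\]
As $W(0)=1$, the minimum principle gives $\operatorname{Re}W>0$ in the open unit disc. Thus $R$ has no zero with $|\zeta|<\alpha$. Letting $g'\uparrow g$ proves the first claim.

For the second, recall Carath\'eodory's lemma \citep{duren}: if $1+\sum_{n\ge1}c_n\zeta^n$ is analytic with positive real part on the unit disc, then $|c_n|\le2$. Apply it to $1/W$. Since $\sum_nv_n\zeta^n=1/(1-F(\zeta))$, we have $1/R(\zeta)=\sum_{n\ge0}(v_n-v_{n-1})\zeta^n$, with $v_{-1}=0$. Comparing coefficients in $1/R(\alpha\zeta)=(1-\zeta)/W(\zeta)$ gives $v_n-v_{n-1}=\alpha^{-n}(c_n-c_{n-1})$ for $n\ge1$, where $c_0=1$. It follows that $v_n\to1/R(1)=1/\mu$, and that
\[
\Big|\frac1\mu-v_n\Big|
=\Big|-\alpha^{-n-1}c_n+\sum_{i>n}(\alpha^{-i}-\alpha^{-i-1})c_i\Big|
\le4\alpha^{-n-1}.
\]
Now let $g'\uparrow g$ and use Lemma~\ref{lem:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $e=e_{z^*}$. Then $C=Q+ee^\top C$, and
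\[
\PP[T>n]=\one^\top Q^ne,\qquad \PP[T=n+1]=e^\top CQ^ne .
\]
By irreducibility, for each stage $z$ there is an $l\ge0$ with $(Q^le)_z>0$. Thus $\one^\top Q^ne_z\le\PP[T>n+l]/(Q^le)_z$. Using \eqref{eq:facts}, we obtain
\[
\rho(Q)\le\limsup_n\PP[T>n]^{1/n}\le1-1/\mu\le1-g .
\]
Suppose that $Cf=\lambda f$ with $f\ne0$ and $|\lambda|>1-g$. Then $f=(e^\top Cf)(\lambda I-Q)^{-1}e$, so $e^\top Cf\ne0$. Applying $e^\top C$ to both sides gives
\[
1=\sum_{n\ge0}\lambda^{-n-1}e^\top CQ^ne=F(1/\lambda).
\]
Proposition~\ref{prop:renewal} forces $\lambda=1$, and this eigenvalue is simple by irreducibility. Hence $\lambda_2(C)\le1-g$. Theorem~\ref{thm:exact} and Lemma~\ref{lem:variance} now give the bound.

For equality, take two stages, with $C(z^*\mid z)=1/\mu$ for both values of $z$. Then $T$ is geometric with $\sigma^2=\mu(\mu-1)$, so the lower bound is $1/\mu$. Also $\rho(Q)=1-1/\mu$, so by Theorem~\ref{thm:exact} the bound is attained.
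\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Theorem~\ref{thm:exact} gives $t_*\le b_*$. Note also that $\mu\le H$.

\emph{Upper bound.} A mass function $f$ on the integers is log-concave if its support is an interval and $f(s)^2\ge f(s-1)f(s+1)$. Such functions are unimodal. They are closed under convolution, and they satisfy
\begin{equation}\label{eq:bmm}
(1+12\Var f)^{-1/2}\le\max_sf(s)\le2(1+4\Var f)^{-1/2};
\end{equation}
see \citet[Corollary 4.3 and Theorem 1.1]{bmm}. Each $X_j$ is log-concave, because $r_{n+1}/r_n=1-h_n$ is nonincreasing. Its largest mass is $1/m_j$, so $\Var X_j\ge(m_j^2-1)/12$.

Set $n=\lceil384\mu^2/\sigma^2\rceil$. Generate $n$ independent copies of $T$ through \eqref{eq:mixture}, with component indices $j_1,\dots,j_n$. Let $f$ be the mass function of their sum given these indices. It is log-concave, with variance at least $U/12$, where $U=\sum_i(m_{j_i}^2-1)$. By Lemma~\ref{lem:variance} and \eqref{eq:facts},
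\[
\sigma^2\le\mu(\mu-1)\sum_jp_j\xi_j\le\sum_jp_jm_j(m_j-1)\le\sum_jp_j(m_j^2-1),
\]
so $\E U\ge384\mu^2$. The summands of $U$ are independent and lie in $[0,\mu^2]$, so $\Var U\le\mu^2\E U$. By Chebyshev's inequality, $U\ge192\mu^2$ with probability at least $1/2$. On that event, \eqref{eq:bmm} gives $\max f\le1/(4\mu)$.

Unimodality gives $\sum_s(f(s)-f(s-1))_+=\max f$. Therefore, with $d$ ranging over the integers in $[1,2\mu]$,
\[
\sum_s\min_df(s-d)\ge1-2\mu\max f .
\]
Let $a=\lceil2H\rceil$. It follows that the measure $\nu(s)=\frac14\E[\min_df(s-a-d)]$ has mass at least $1/16$.

From any starting stage, Markov's inequality gives $\PP[\tau_1\le a]\ge1/2$. Given that the last visit to $z^*$ in $[1,a]$ is at time $s$, the mean of $\tau_{a+1}-a$ is $m_{a-s+1}\le\mu$. Thus $\PP[\tau_{a+1}-a\le2\mu]\ge1/4$. Let $\tau$ be the time of the $n$th visit to $z^*$ after $\tau_{a+1}$. By the strong Markov property, $\PP[\tau=s]\ge\nu(s)$ for every $s$ and every starting stage.

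We have $\E\tau\le a+H+n\mu$. So if $b=\lceil32(a+H+n\mu)\rceil$, then $\sum_{s>b}\nu(s)\le\PP[\tau>b]\le1/32$. Given $\tau=s\le b$, the law of $(z_b,y_b)$ does not depend on the starting state. Hence $\Gamma(M^b)\ge\sum_{s\le b}\nu(s)\ge1/32$ for all $M\in\sM$. Multiplying Doeblin decompositions shows that $1-\Gamma$ is submultiplicative. Therefore $\Gamma(M^{32b})\ge1/2$, and $b_*\le32b=O(H+\mu^3/\sigma^2)$.

\emph{Lower bound.} Start a recording chain from $(z,\partial_1)$ and from $(z,\partial_2)$. The event $y_{t_*}=\partial_2$ has probability $0$ in the first case and $\PP[\tau_1>t_*\mid z_0=z]$ in the second. The latter is thus at most $1/2$ for every $z$, which gives $H\le2t_*$.

Next, start the recording chain with horizon $n+1$ from $z_0=z^*$ and $y_0=(z^*,0)$. For $0\le i\le n$, the event $y_n=(z^*,i)$ has probability $v_{n-i}\PP[T>i]$, while its stationary probability is $\PP[T>i]/\mu$. The largest total variation distance between columns is submultiplicative, so
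\[
\sum_{i=0}^n\PP[T>i]\,\big|v_{n-i}-1/\mu\big|\le2\cdot2^{-\lfloor n/t_*\rfloor}.
\]
Summing over $n\ge0$ gives $\mu\sum_n|v_n-1/\mu|\le4t_*$. Hence, for $|\zeta|<1$,
\[
\frac{\mu}{|1-F(\zeta)|}\le4t_*+\frac1{|1-\zeta|}.
\]
Let $\zeta$ tend to $\zeta_0=e^{2\pi i/\mu}$. Since $\mu\ge2$, we have $|1-\zeta_0|=2\sin(\pi/\mu)\ge4/\mu$. By Taylor's theorem,
\[
|1-F(\zeta_0)|=\big|1-\E e^{2\pi i(T-\mu)/\mu}\big|\le2\pi^2\sigma^2/\mu^2 .
\]
We conclude that $\mu^3/(2\pi^2\sigma^2)\le4t_*+\mu/4\le\frac92t_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
List the stages in cyclic order starting from $z^*$. Then $Q$ is triangular, and
\begin{equation}\label{eq:cycleQ}
\rho(Q)=\max_{i\ne z^*}(1-\delta_i)\le1-1/\mu .
\end{equation}
Expanding the determinant shows that the eigenvalues of $C$ are the solutions of
\begin{equation}\label{eq:char}
\prod_{i=0}^{k-1}\frac{\lambda-1+\delta_i}{\delta_i}=1,
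\end{equation}
and the eigenvalue $1$ is simple. Let $T$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with parameters $\delta_i$. It has mean $\mu$ and variance $\sigma^2$. It is log-concave, and so has nondecreasing hazard. For $|\lambda|>1-1/\mu$, equation \eqref{eq:char} says that $F(1/\lambda)=1$. Proposition~\ref{prop:renewal} therefore gives $\lambda_2(C)\le1-g$. Theorem~\ref{thm:exact} and Lemma~\ref{lem:variance} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Write $\delta=\delta_{k-1}$, and note that $\delta\le1/2$. Let $c=2-\sqrt2$ if $k\le6$, and $c=1$ if $k\ge7$. By \eqref{eq:cycleQ}, $\rho(Q)\le1-\delta$, with equality if $z^*\ne k-1$. So it suffices to show that each root $\lambda\ne1$ of \eqref{eq:char} has $|\lambda|\le1-c\delta$. No root lies in $(1-\delta,1)$, since there all factors lie in $(0,1)$.

If $k=2$, the root is $1-\delta_0-\delta\in[-\delta,1-\delta]$, and we are done.

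If $k=3$, no root is negative, so only nonreal roots remain. These satisfy
\[
|\lambda|^2=\det C=(1-\delta)(1-\delta_0)(1-\delta_1)+\delta\delta_0\delta_1 .
\]
The right side is affine in each of $\delta_0,\delta_1\in[2\delta,1]$. Its values at the corners are $\delta$, $2\delta^2$ and $1-5\delta+8\delta^2$. The first two are at most $\frac12=(1-c/2)^2\le(1-c\delta)^2$. For the third,
\[
(1-c\delta)^2-(1-5\delta+8\delta^2)=(1+2\sqrt2)\,\delta(1-2\delta)\ge0 .
\]
For the rates $(1,1,\frac12)$, the roots other than $1$ solve $2\lambda^2+\lambda+1=0$ and have modulus $1/\sqrt2=1-c\delta$. They are eigenvalues of every $M\in\sM$, which gives equality.

Finally, let $n=k-1\ge3$, and suppose that a root $\lambda\ne1$ has $|\lambda|>1-c\delta$. By conjugation we may assume that $\theta=\arg\lambda\in(0,\pi]$. For real $q\ge0$, the argument of $\lambda-q$ lies in $(0,\pi]$ and is nondecreasing in $q$. Put $\phi=\arg(\lambda-1+n\delta)$. Since $n\delta\le\delta_i\le1$ for $i<n$, we have $\theta\le\phi$, and each of the first $n$ factors in \eqref{eq:char} has argument at most $\phi$. The last factor has argument at most $\arg(\lambda-|\lambda|)=(\pi+\theta)/2$. The arguments sum to a positive multiple of $2\pi$. Hence $n\phi+(\pi+\phi)/2\ge2\pi$, that is,
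\[
\phi\ge\phi_n:=\frac{3\pi}{2n+1}.
\]
If $\phi>\pi/2$, then $\operatorname{Re}\lambda<1-n\delta$, so $|\lambda-1+\delta|\ge(n-1)\delta$. If $\phi\le\pi/2$, then
\[
|\lambda-1+\delta|\ge\operatorname{Im}\lambda=|\lambda-1+n\delta|\sin\phi\ge(n-c)\,\delta\sin\phi_n .
\]
Each of the first $n$ factors has modulus at least $1-c\delta/\delta_i\ge1-c/n$. Taking moduli in \eqref{eq:char}, we find
\[
1\ge(1-c/n)^n\min\{n-1,\ (n-c)\sin\phi_n\}.
\]
For fixed $c$ the right side increases with $n$, because $(1-c/n)^n$, $(n-c)\phi_n$ and $\sin\phi_n/\phi_n$ all do. It exceeds $1.04$ at $(n,c)=(3,2-\sqrt2)$, and it exceeds $1.1$ at $(n,c)=(6,1)$. This is a contradiction.
\end{proof}

\section{Proof of the Cosine Inequality}\label{app:cosine}

We now prove Lemma~\ref{lem:cosine}. It is trivial if $j=1$, if $m_j=1$, or if $\theta\in2\pi\mathbb Z$. By symmetry and periodicity, we may therefore assume that $\ell=j-1\ge1$, that $m=m_j>1$, and that $\theta\in(0,\pi]$. Put $x=\theta/2$ and $N=2\pi/\theta\ge2$. The function $w(n)=1-\cos n\theta$ has real period $N$ and increases on $[0,N/2]$. Define
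\[
\omega_n=\frac1n\sum_{i=1}^nw(i),\qquad
\omega=\max_{1\le n\le\ell}\omega_n,\qquad
G(s)=\sum_{i=\ell+1}^{\ell+s}w(i).
\]
Let $S\ge1$ be $T-\ell$ conditioned on $T>\ell$. Then $\E S=m$, and $a:=\E w(X_j)=\E G(S)/m$. Our goal is $a\ge\xi_j\E w(X)$.

\paragraph{Step 1: a sufficient condition.}
We claim that it is enough to prove
\begin{equation}\label{eq:goal}
\E G(S)\ge(m-1)\,\omega\,t(m),
\qquad\text{where}\quad
t(y)=\min\Big\{\frac{y^2}{(y+\ell)(y+\ell-1)},\ \frac{y}{3y+\ell-2}\Big\}.
\end{equation}
Given $X\le\ell$, the mass function of $X$ is nonincreasing. It is thus a mixture of uniform laws on sets $\{1,\dots,n\}$ with $n\le\ell$, and so $\E[w(X)\mid X\le\ell]\le\omega$. If $a\ge\omega$, then $\E w(X)\le a$ and the lemma follows.

Suppose instead that $a<\omega$. For $i\le\ell$, \eqref{eq:facts} gives $\PP[X=i]\le1/\mu\le1/m$. Hence $\PP[X\le\ell]\le q:=\min(1,\ell/m)$, and $\E w(X)\le q\omega+(1-q)a$. It therefore suffices that
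\[
\frac a\omega\ge\frac{q}{\xi_j^{-1}-1+q}
=\min\Big\{\xi_j,\ \frac{m-1}{3m+\ell-2}\Big\}.
\]
The equality uses monotonicity in $q$ and the identity $\xi_j^{-1}-1=\ell(2m+\ell-1)/(m(m-1))$. This condition is exactly \eqref{eq:goal}.

On $[1,\infty)$, note that $t\le1/2$. If $\ell\ge2$, then $t$ is nondecreasing and $t\le1/3$.

\paragraph{Step 2: bounds on $G$ and $\omega_n$.}
For real $y\ge0$, let
\[
\chi(y)=y-\frac{\sin(\min(xy,\pi/2))}{\sin x}.
\]
This function is convex, and $\chi(1)=0$. Summing a geometric series gives $G(s)\ge s-|\sin sx|/\sin x\ge\chi(s)$. By convexity, $\chi(s)\ge(s-1)\chi(2)$ for integers $s\ge1$. Together with Jensen's inequality, this yields
\begin{equation}\label{eq:jensen}
\E G(S)\ge\chi(m)\qquad\text{and}\qquad\E G(S)\ge(m-1)\chi(2).
\end{equation}

The formula for the Dirichlet kernel gives
\begin{equation}\label{eq:dirichlet}
\omega_n=1-\frac{\cos((n+1)x)\sin nx}{n\sin x}=\Big(1+\frac1{2n}\Big)(1-d_n),
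\qquad d_n=\frac{\sin((2n+1)x)}{(2n+1)\sin x}.
\end{equation}
We have $5d_2=4\cos^2\theta+2\cos\theta-1\ge-5/4$. If $n\ge3$ and $d_n<0$, then $x>\pi/(2n+1)$, so $(2n+1)\sin x\ge7\sin(\pi/7)>3$. Thus $d_n\ge-1/3$ for all $n\ge2$, and
\begin{equation}\label{eq:omega}
\omega_n\le\frac43\Big(1+\frac1{2n}\Big)\le\frac53\qquad(n\ge2).
\end{equation}

\paragraph{Step 3: the cases $\ell=1$ and $N\le4$.}
We first check that $\chi(2)\ge\sin^2x=\omega_1/2$. If $N\ge4$, then $\chi(2)-\sin^2x=(1-\cos x)^2$. If $N\le4$, then $c=1/\sin x$ lies in $[1,\sqrt2]$, and $\chi(2)-\sin^2x=2-c-c^{-2}$. This is concave in $c$ and nonnegative at both endpoints.

If $\ell=1$, it follows that $\omega\,t(m)\le\omega_1/2\le\chi(2)$. If $\ell\ge2$ and $N\le4$, then $\chi(2)\ge2-\sqrt2>5/9$, so \eqref{eq:omega} gives $\omega\,t(m)\le\frac13\max(\omega_1,\frac53)\le\chi(2)$. In both cases, \eqref{eq:jensen} implies \eqref{eq:goal}.

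For the rest of the proof, assume that $\ell\ge2$ and $N>4$. Put $\Omega=\frac43(1+1/N)$.

\paragraph{Step 4: $\omega\le\Omega$.}
If $2n\ge N$, then $\omega_n\le\Omega$ by \eqref{eq:omega}. If $2n+2\le N$, then $(n+1)x\le\pi/2$, so $\omega_n\le1$ by \eqref{eq:dirichlet}. In the remaining case, $N-2<2n<N$, so $n\ge2$ and $nx<\pi/2$. Then $-\cos((n+1)x)\le\sin x$, and \eqref{eq:dirichlet} gives $\omega_n\le1+1/n$. For $n\ge3$ this is at most $4/3$. For $n=2$ we have $N<6$, so $\Omega>14/9>3/2$.

\paragraph{Step 5: the case $m+\ell\ge N$.}
We show that
\begin{equation}\label{eq:long}
\chi(y)\ge(y-1)\,\Omega\,t(y)\qquad\text{for all real }y\ge\max(1,N-\ell).
\end{equation}
Write $\sinc v=(\sin v)/v$. For $1\le y\le N/2$, we have $\chi(y)=y\,(\sinc x-\sinc xy)/\sinc x$. The Taylor series gives $-\sinc'v\ge v/3-v^3/30$ on $[0,\pi/2]$. Since $x=\pi/N\le\pi/4$ and $xy\le\pi/2$,
\[
\sinc x-\sinc xy\ge x^2(y^2-1)\Big(\frac16-\frac{x^2+x^2y^2}{120}\Big)
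\ge\Big(\frac{\pi^2}6-\frac{\pi^4}{384}\Big)\frac{y^2-1}{N^2}
\ge1.39\,\frac{y^2-1}{N^2}.
\]
Also $1/\sinc x\ge1+x^2/6\ge1+1.6/N^2$, and $y+1\ge y(1+2/N)$. Therefore
\[
\chi(y)\ge1.39\Big(1+\frac{1.6}{N^2}\Big)\Big(1-\frac2{N(N+1)}\Big)\cdot\Big(1+\frac1N\Big)\frac{y^2(y-1)}{N(N-1)}.
\]
The function $(1+1.6v)(1-2v)$ decreases for $v\ge0$, and $N^{-2}\le1/16$. So the product of the first three factors is at least $1.39\cdot1.1\cdot0.875>4/3$. We have proved that
\begin{equation}\label{eq:half}
\chi(y)\ge\Omega\,\frac{y^2(y-1)}{N(N-1)}\qquad(1\le y\le N/2).
\end{equation}
If $y+\ell\ge N$, then $t(y)\le y^2/(N(N-1))$. This gives \eqref{eq:long} for $y\le N/2$.

For $y\ge N/2$, let $\beta=N/2-1$ and
\[
\psi(y)=\frac{y(y-1)}{2y+N-2}=\frac12\Big(y-\beta-1+\frac{\beta(\beta+1)}{y+\beta}\Big).
\]
At $y=N/2$, \eqref{eq:half} says that $\chi(y)\ge\Omega\psi(y)$. Beyond this point $\chi'=1$, while $\psi'\le1/2$ and $\Omega<2$, so the inequality persists. If $y+\ell\ge N$, then $(y-1)t(y)\le\psi(y)$. This completes the proof of \eqref{eq:long}.

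When $m+\ell\ge N$, we obtain \eqref{eq:goal} from \eqref{eq:jensen}, \eqref{eq:long} and Step 4.

\paragraph{Step 6: the case $m+\ell<N$.}
Put $L=\omega\,t(m)\le\omega$. We show that $G(s)\ge(s-1)L$ for all integers $s\ge1$. Taking expectations then gives \eqref{eq:goal}.

For $s\ge N-\ell$ we have $s>m$, so the claim follows from $G(s)\ge\chi(s)$, \eqref{eq:long}, Step 4 and the monotonicity of $t$. For $s=1$ it is trivial. For $2\le s<N-\ell$, we use downward induction on $s$.

Let $n=\ell+s+1$, so that $n<N+1$. Consider the $s-1$ indices $i$ with $\ell<i\le n-2$. If $i\le N/2$, then $w(i)\ge\omega\ge L$, since $w$ increases on $[0,N/2]$. If $i>N/2$, then $|N-n|\le N-i<N/2$. Indeed, this is clear when $n\le N$, and otherwise $n-N<1<N-i$. In this case, therefore, $w(i)\ge w(n)$. Summing over these indices gives
\[
G(s)\ge(s-1)\min\{L,w(n)\}.
\]
If $w(n)\ge L$, this is the claim. If $w(n)<L$, the induction hypothesis gives $G(s)=G(s+1)-w(n)\ge sL-L$. This proves \eqref{eq:goal} in the last case, and with it Lemma~\ref{lem:cosine}. \qed

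\end{document}
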